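# The Odds of Partial Recovery below the Threshold in the Graph Alignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the alignment of two correlated Erdős–Rényi graphs whose edge correlation $\rho$ is below the sharp threshold $\rho_*$ for partial recovery. It is known that any estimator then matches $o(n)$ nodes correctly. We ask what the distribution of this number is. When the mean degree is at least a power of $n$, we show that every estimator matches exactly $k$ nodes with probability $(1+o(1))e^{-1}/k!$, just as a blind guess does. This holds for all $k=o(1/\rho_*)$, and that range is optimal. The best expected number of correct nodes is $1+(1+o(1))\rho$, attained by sorting nodes by degree. For dense graphs, we also compute the exact exponent of the best probability of matching a fraction $\alpha$ of the nodes. Beyond an explicit value of $\alpha$, it equals the exponent of exact recovery.

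## 1 Introduction

In graph alignment, one observes two noisy copies of a network, one of them with scrambled labels, and tries to undo the scrambling. A standard application is the deanonymization of a private network by means of a public one. Hall and Massoulié [13] pointed out that privacy is already breached when some of the nodes are matched. This led them to study *partial recovery*, where only a fraction $\alpha$ of the nodes must be correct, for correlated Erdős–Rényi graphs.

Their impossibility result lets $\alpha$ depend on $n$. Its proof compares an arbitrary estimator with a blind guess, whose probability of success $M_\alpha/M$ is given by the rencontres numbers. The comparison goes through Fano's inequality and retains only the logarithm of this probability. The sharp threshold for partial recovery has since been found [6, 16], but the comparison itself seems not to have been revisited. We therefore ask: *below the threshold, by how much do the two graphs improve the odds of a blind guess?*

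We answer at two scales. For small overlaps, the graphs are asymptotically useless. The number of correct nodes follows the rencontres law whatever the estimator, far into the tail. For overlaps of linear size, the graphs improve the odds by a factor $n^{\Theta(n)}$ in the dense case, and we determine the constant in the exponent.

The first proof expands the factorial moments of the overlap in powers of $\rho$ and bounds every coefficient uniformly over estimators. The second extends a guessed partial matching until the posterior is spread out on the remaining nodes, and then shows that those nodes contribute nothing to the exponent.

Section 2 presents the model, earlier work and the results. Section 3 treats small overlaps and Section 4 linear ones. Two technical lemmas are proved in the appendices.

## 2 Mathematical description of the problem

### 2.1 The correlated Erdős–Rényi model

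Let $q\le 1/2$ and $q\le s\le 1$. Let $P$ be the law of two Bernoulli$(q)$ variables that both equal 1 with probability $qs$, and let $Q$ be the product of its marginals. The correlation under $P$ is $\rho=(s-q)/(1-q)$.

For each unordered pair $e$ of nodes in $[n]$, draw $(A_e,B'_e)$ independently from $P$. Draw $\pi^*$ uniformly from the set $P_n$ of permutations and put $B_{\pi^*(e)}=B'_e$. We write $\mathbb P_\rho$ and $\mathbb E_\rho$ for this model. Under $\mathbb P_0$, the objects $A$, $B$ and $\pi^*$ are independent.

An estimator is a map $\hat\pi=\hat\pi(A,B)\in P_n$. Our results extend to randomized estimators by conditioning. The number of correct nodes and the overlap are
$$N=|\{i:\hat\pi(i)=\pi^*(i)\}|,\qquad \beta(\hat\pi,\pi^*)=N/n .$$
As in [13], $M=n!$ and $M_\alpha$ is the number of permutations with at least $\alpha n$ fixed points.

### 2.2 The threshold and earlier work

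We use the following result of [3], in the form of [6, Proposition 1.2]. There is a continuous increasing bijection $\gamma$ of $[1,\infty)$ such that, for $\lambda\ge1$, the largest ratio of edges to nodes among subgraphs of $G(n,\lambda/n)$ tends to $\gamma(\lambda)$ in probability.

We always assume that one of two regimes holds.

* **Dense regime:** $n^{-1/2-o(1)}\le q\le 1/2$. Then $\rho_*$ is the value of $\rho$ at which the Kullback–Leibler divergence $D(P\|Q)$ equals $2\log(n)/n$.
* **Sparse regime:** $q=n^{-(1+a)/2+o(1)}$ with $a\in(0,1)$ fixed. Then $\rho_*=\gamma^{-1}(1/a)/(nq)$.

Up to passing to subsequences, this covers all $q\le1/2$ with $nq\ge n^{\Omega(1)}$. Partial recovery is possible when $\rho\ge(1+\varepsilon)\rho_*$, by Wu, Xu and Yu [16, Theorems 2 and 4] in the dense regime and by Ding and Du [6] in the sparse one. Du [8] studies the recoverable fraction.

On the impossibility side, the bound proved in [13] is
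$$\mathbb P_\rho(\beta(\hat\pi,\pi^*)\ge\alpha)\le\frac{\binom n2D(P\|Q)+1}{\log(M/M_\alpha)}.\tag{1}$$
The sharp converses of [6, 16] conclude that $N=o(n)$ with high probability, as does [11] for bounded mean degree. The proof in [16] is quantitative and gives $\mathbb E N=O\big(n(\log n/(nq))^{1/4}\big)$, a bound that always exceeds $n^{3/4}$. Below the threshold, the law of $(A,B)$ is also close to that of two independent graphs [5, 17]. As stressed in [6], this does not by itself control $N$, which involves $\pi^*$.

The number of correct matches is a classical object in the simpler problem of re-pairing a sample of scalar pairs [12, 18, 19]. We know of no limit law or large deviation exponent for it in graph alignment.

### 2.3 Notation

We write $(x)_r=x(x-1)\cdots(x-r+1)$ and $\|\cdot\|_p$ for the norm of $L^p(\mathbb P_0)$. Throughout, $n$ is large. The positive constants $c,C$ and those implicit in $O(\cdot)$ may depend on fixed parameters such as $\varepsilon$ and $a$, but never on the estimator.

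### 2.4 Main results

#### 2.4.1 Small overlaps

Let $d_A(i)$ be the degree of $i$ in $A$ minus the average degree of $A$, and define $d_B$ likewise. The *degree correlation* of an estimator is
$$U(\hat\pi)=\frac{\mathbb E_0\sum_i d_A(i)\,d_B(\hat\pi(i))}{(n-1)(n-2)q(1-q)}\in[-1,1].$$

**Theorem 2.1.** *Fix $\varepsilon\in(0,1)$ and let $\rho\le(1-\varepsilon)\rho_*$. There is $c>0$ such that, uniformly over all estimators and all integers $0\le k\le c/\rho_*$,*
$$\mathbb P_\rho(N=k)=\frac{e^{-1}}{k!}\Big(1+(k-1)\rho\,U(\hat\pi)+O\big((k+1)^2\rho\rho_*+e^{-n^c}\big)\Big).$$

To first order, $N$ is thus Poisson with mean $1+\rho U(\hat\pi)$. The only feature of an estimator that matters is how well it aligns degrees. We call *degree sorting* the estimator that ranks the nodes of each graph by degree and matches equal ranks.

**Corollary 2.2.** *Let $\rho\le(1-\varepsilon)\rho_*$.*

1. *For every estimator, $N$ converges in law to a Poisson variable of mean 1. If $\alpha n=o(1/\rho_*)$, then $\mathbb P_\rho(\beta(\hat\pi,\pi^*)\ge\alpha)\sim M_\alpha/M$.*
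2. *If $\rho\ge n^{-O(1)}$, then $\max_{\hat\pi}\mathbb E_\rho N=1+(1+o(1))\rho$, and degree sorting attains this expansion.*
3. *If $\rho\ge\varepsilon\rho_*$, the range in part 1 is optimal. For every sufficiently small fixed $\delta>0$ and $\alpha n=\lfloor\delta/\rho_*\rfloor$, degree sorting succeeds with probability at least $(1+\varepsilon\delta/2)M_\alpha/M$.*

#### 2.4.2 Linear overlaps

If $q\gg\sqrt{\log(n)/n}$, then $\rho_*\sim2\sqrt{\log(n)/n}$.

**Theorem 2.3.** *Suppose that $nq^2/\log n\to\infty$ and $\rho/\rho_*\to u\in(0,1)$. For every fixed $\alpha\in(0,1]$,*
$$-\frac{1}{n\log n}\log\max_{\hat\pi}\mathbb P_\rho(\beta(\hat\pi,\pi^*)\ge\alpha)\longrightarrow\min\big\{\alpha(1-u\sqrt\alpha)^2,\ (1-u)^2\big\}.$$

### 2.5 Discussion and future directions

**Comparison of the two scales.** A blind guess has exponent $\alpha$ in Theorem 2.3, so the graphs always help at linear scale. The two terms in the minimum correspond to betting on $\alpha n$ nodes and betting on all of them. The second bet is better exactly when $\alpha>(1/u-1)^2$. In that range, partial recovery is no more likely than exact recovery on the logarithmic scale.

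**Relevance in practice.** In this model, below the threshold, no attack that outputs a permutation expects more than $1+o(1)$ correct nodes. For $q=1/2$ and $\rho=0.99\rho_*$, even the chance of matching $n^{0.49}$ nodes is within a factor $1+o(1)$ of a blind guess. The bound (1) is vacuous there.

**Future research directions.** We do not treat mean degrees $n^{o(1)}$, nor overlaps between $1/\rho_*$ and $n$. The density assumption in Theorem 2.3 cannot be dropped. In the sparse regime with $\rho=\Theta(\rho_*)$, the model is within relative entropy $O(n)$ of one covered by the possibility result of [13]. The best probability for fixed $\alpha<1$ is then at least $e^{-O(n)}$, and its exact rate is open.

## 3 Small overlaps

### 3.1 Preliminaries: likelihood ratios and forests

Put $\bar A_e=(A_e-q)/\sqrt{q(1-q)}$ and $\bar A_K=\prod_{e\in K}\bar A_e$ for a set $K$ of pairs, and likewise for $B$. The $\bar A_K$ form an orthonormal basis of the functions of $A$. The ratio $\ell=P/Q$ is $\ell(A_e,B_{e'})=1+\rho\bar A_e\bar B_{e'}$, and its maximum is $\ell(1,1)=s/q$. Hence $d\mathbb P_\rho/d\mathbb P_0=L_{\pi^*}$, where
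$$L_\pi=\prod_e\ell(A_e,B_{\pi(e)})=\sum_K\rho^{|K|}\bar A_K\bar B_{\pi(K)}.\tag{2}$$
This expansion is standard in work on detection [7, 14]. In both regimes, $cn^{-1/2}\le\rho_*\le n^{-c}$; see (7) for the dense case.

The first lemma is a version of the truncated second moment bounds of [5, 17] with a very small exceptional probability. It is proved in Appendix A.

**Lemma 3.1.** *Let $\rho=(1-\varepsilon)\rho_*$. There are events $\mathcal G_\pi$, $\pi\in P_n$, determined by $(A,B)$, such that $\tilde L=\frac1{n!}\sum_\pi L_\pi\mathbf 1_{\mathcal G_\pi}$ satisfies*
$$\|\tilde L\|_2\le\exp(n^{o(1)})\qquad\text{and}\qquad\mathbb P_\rho(\mathcal G_{\pi^*}^c)\le\exp(-c\rho_*^{-3/2}).$$

The second lemma says that no relabeling of two independent graphs aligns many copies of a forest. It is proved in Appendix B.

**Lemma 3.2.** *Let $F$ be a forest without isolated nodes, with $v\le1/\rho_*$ nodes and $m$ components. For $\sigma\in P_n$ and $Y\subseteq[n]$, let $I(F,\sigma,Y)=\sum_\varphi\bar A_{\varphi(F)}\bar B_{\sigma\varphi(F)}$, summed over injections $\varphi:V(F)\to Y$. Then*
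$$\big\|\max_{\sigma,Y}|I(F,\sigma,Y)|\big\|_2\le(Cn)^v\rho_*^m .$$

Finally, by choosing a spanning tree and then the other edges, the number of unlabeled connected graphs with $v$ nodes and $v-1+j$ edges is at most
$$4^v v^{2j}/j!.\tag{3}$$

### 3.2 Proof of Theorem 2.1

We deduce the theorem from an estimate of the factorial moments.

**Proposition 3.3.** *Let $\rho\le(1-\varepsilon)\rho_*$. There is $c_0\in(0,1)$ such that, for $1\le r\le c_0/\rho_*$,*
$$\mathbb E_\rho(N)_r=1+r\rho\,U(\hat\pi)+O(r^2\rho\rho_*+e^{-n^c}).$$

By (2),
$$\mathbb E_\rho(N)_r=\sum_H\rho^{e(H)}c_H,\qquad c_H=\sum_{K\cong H}\mathbb E_0\big[(N)_r\bar A_K\bar B_{\pi^*(K)}\big].\tag{4}$$
Here $H$ runs over unlabeled graphs without isolated nodes, $e(H)$ counts edges, and $c_\emptyset=1$. The next lemma is the main step.

**Lemma 3.4.** *Let $1\le r\le1/\rho_*$ and let $H$ have $v\le n/4$ nodes. For a component $T$ with $v_T$ nodes, put $g(T)=v_T-1$ if $T$ is a tree and $g(T)=\min(v_T,r)$ otherwise. Then $|c_H|\le C^v\prod_T r^{g(T)}$.*

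*Proof.* Under $\mathbb P_0$, the permutation $\tau=\hat\pi^{-1}\pi^*$ is uniform and independent of $(A,B)$, and $N$ is its number of fixed points. Let $V=V(H)$, let $\varphi,\varphi':V\to[n]$ be injections, and condition on $\tau\varphi=\varphi'$.

Classify each $r$-tuple of distinct fixed points by the set $J\subseteq V$ whose image under $\varphi$ it uses. Then $\varphi=\varphi'$ on $J$, and the other entries of the tuple avoid $\varphi(V)\cup\varphi'(V)$. This gives
$$c_H=\frac{1}{\operatorname{aut}(H)(n)_v}\sum_{J\subseteq V,\ |J|\le r}(r)_{|J|}\,\mathbb E_0S_J,\tag{5}$$
where
$$S_J=\sum_{\varphi|_J=\varphi'|_J}\bar A_{\varphi(H)}\bar B_{\hat\pi\varphi'(H)}\frac{\big(n-2v+|\varphi(V)\cap\varphi'(V)|\big)_{r-|J|}}{(n-v)_{r-|J|}} .$$

Fix $J$. Let $F$ be the union of the tree components of $H$ contained in $J$. Say that $F$ has $v_F\le r$ nodes and $m(J)$ components. Let $H'$ be the rest of $H$, with node set $V'$. For injections $\chi,\chi':V'\to[n]$, define
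$$\mathcal K(\chi,\chi')=\mathbf 1_{\chi=\chi'\text{ on }J\cap V'}\ \frac{\big(n-2v+v_F+|\chi(V')\cap\chi'(V')|\big)_{r-|J|}}{(n-v)_{r-|J|}}\in[0,1].$$
This kernel is positive semidefinite. Indeed, by Vandermonde's identity the fraction is a nonnegative combination of the Gram kernels $(|\chi(V')\cap\chi'(V')|)_l$, and the indicator is also a Gram kernel. Moreover, $\mathcal K$ is invariant under relabelings of $[n]$.

In $S_J$, the only link between $F$ and $H'$ is that the image of $F$ must avoid both images of $H'$. We remove this link by color coding [1]. Let $X,X'$ be independent uniform subsets of $[n]$, and set
$$f(\chi)=\bar A_{\chi(H')}\mathbf 1_{\chi(V')\cap X=\emptyset},\qquad f'(\chi')=\bar B_{\hat\pi\chi'(H')}\mathbf 1_{\chi'(V')\cap X'=\emptyset}.$$
Then
$$S_J=4^v\,\mathbb E_{X,X'}\big[I(F,\hat\pi,X\cap X')\,\langle f,\mathcal Kf'\rangle\big],$$
because a term on the right survives with probability $4^{-v}$ if it respects the avoidance constraint, and never otherwise.

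Now $\langle f,\mathcal Kf'\rangle^2\le\langle f,\mathcal Kf\rangle\langle f',\mathcal Kf'\rangle$. The first factor is a function of $(A,X)$. By invariance of $\mathcal K$, the second is the same function of $(B,\hat\pi(X'))$. Since $\hat\pi(X')$ is a uniform subset independent of $(A,B,X)$, the two factors are independent and identically distributed, whatever the estimator. By orthonormality, each has mean at most $n^{|V'|}\operatorname{aut}(H')$. The Cauchy–Schwarz inequality and Lemma 3.2 give
$$|\mathbb E_0S_J|\le(Cn)^v\operatorname{aut}(H)\,\rho_*^{m(J)}.$$
Since $r\rho_*\le1$, we have $(r)_{|J|}\rho_*^{m(J)}\le\prod_Tr^{g(T)}$. Summing over the at most $2^v$ sets $J$ in (5) completes the proof. ∎

*Proof of Proposition 3.3.* Let $h=\lceil4\varepsilon^{-1}r\log n+\rho_*^{-1/2}\rceil$, so that $h=O(\log(n)/\rho_*)=o(n)$. We split (4) according to $e(H)$. The constants $C$ below do not depend on $c_0$.

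*Graphs with more than $h$ edges.* Put $\rho_1=(1-\varepsilon/2)\rho_*$ and $t=\rho/\rho_1\le1-\varepsilon/2$. View $\psi=(N)_r$ as a function of $B$, with $A$ and $\pi^*$ fixed, and let $\psi_d$ be its component of degree $d$ in the basis $(\bar B_K)$. By (2), the terms in question sum to $\mathbb E_{\rho_1}\Psi$, where $\Psi=\sum_{d>h}t^d\psi_d$. We apply Lemma 3.1 at $\rho_1$.

Write $\psi=\sum_{\mathbf i,\mathbf j}\mathbf 1_{\pi^*(\mathbf i)=\mathbf j}\mathbf 1_{\hat\pi(\mathbf i)=\mathbf j}$, summed over pairs of $r$-tuples of distinct nodes. Passing to $\Psi$ replaces each $\mathbf 1_{\hat\pi(\mathbf i)=\mathbf j}$ by a function of $(A,B)$ with $L^2$ norm at most $t^h$. Hence
$$\big|\mathbb E_{\rho_1}[\Psi\mathbf 1_{\mathcal G_{\pi^*}}]\big|\le n^{2r}t^h\|\tilde L\|_2\le e^{-n^c}.$$

On the complement we use a uniform bound. The function $\sum_dt^d\psi_d$ is the average of $\psi$ when each entry of $B$ is resampled with probability $1-t$, so it lies in $[0,n^r]$. Also $|\psi_d|\le n^{r+2d}$, since $\mathbb E|\bar B_e|\cdot\max|\bar B_e|\le2$ and there are at most $(n^2/2)^d$ sets of $d$ pairs. Thus $|\Psi|\le\exp(C\log^2(n)/\rho_*)$. Multiplying by $\mathbb P_{\rho_1}(\mathcal G_{\pi^*}^c)$ again gives at most $e^{-n^c}$.

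*Graphs with between 2 and $h$ edges.* By Lemma 3.4, it suffices to give each component $T$ the weight $C^{v_T}\rho^{e(T)}r^{g(T)}$ and to sum products of weights. By (3), trees with $v\geq2$ nodes have total weight at most $(Cr\rho)^{v-1}$. The other connected graphs with $v$ nodes, $3\le v\le2h$, have total weight at most
$$(C\rho)^v\,r^{\min(v,r)}e^{\rho v^2}.$$

We claim that this is at most $(Cr\rho)^v$. If $v\le2r$, then $e^{\rho v}\le e^2$ and the claim is clear. If $v>2r$, it suffices to show that $e^{\rho v}\le C\sqrt r$. We have $e^{\rho v}\le Cn^{8r\rho_*/\varepsilon}$, which is bounded when $r\le1/(\rho_*\log n)$. Otherwise $r$ exceeds a fixed power of $n$, and the claim holds for $c_0$ small.

So, for $c_0$ small, connected graphs have total weight $O(r\rho)$, and those with at least two edges have total weight $O(r^2\rho^2)$. Disconnected graphs contribute at most $\sum_{l\ge2}(Cr\rho)^l=O(r^2\rho^2)$.

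*The single edge.* Let $\tilde B_e=\bar B_{\hat\pi(e)}$. Then $c_{\rm edge}=\mathbb E_0\langle\bar A,\mathcal T\tilde B\rangle$, where $(\mathcal Tx)_e=\mathbb E[(N)_r\,x_{\tau(e)}]$ and the expectation is over the uniform permutation $\tau$.

Functions on pairs split into three inequivalent irreducible representations of $P_n$, of dimensions $1$, $n-1$ and $n(n-3)/2$. Let $\Pi_0,\Pi_1,\Pi_2$ be the orthogonal projections onto them. The operator $\mathcal T$ commutes with $P_n$, so it is scalar on each. By Burnside's lemma, the mean of $(N)_r$ times the number of fixed nodes of $\tau$ is $1+r$. With fixed pairs in place of fixed nodes, it is $1+r+\binom r2$. The three traces are therefore $1$, $r$ and $\binom r2$, so
$$\mathcal T=\Pi_0+\frac r{n-1}\Pi_1+\frac{r(r-1)}{n(n-3)}\Pi_2 .$$
The term $\langle\bar A,\Pi_0\tilde B\rangle$ does not depend on $\hat\pi$ and has mean zero. Next,
$$\langle\bar A,\Pi_1\tilde B\rangle=\frac{\sum_id_A(i)d_B(\hat\pi(i))}{(n-2)q(1-q)}$$
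has mean $(n-1)U(\hat\pi)$. As $\mathbb E_0|\Pi_1\bar A|^2=n-1$, this also shows that $|U|\le1$. Finally, Lemma 3.2 for one edge gives $\mathbb E_0\langle\bar A,\tilde B\rangle=O(n^2\rho_*)$, and hence $\mathbb E_0\langle\bar A,\Pi_2\tilde B\rangle=O(n^2\rho_*)$. Thus $c_{\rm edge}=rU(\hat\pi)+O(r^2\rho_*)$. ∎

*Proof of Theorem 2.1.* By inclusion–exclusion,
$$k!\,\mathbb P_\rho(N=k)=\sum_{j\ge0}\frac{(-1)^j}{j!}\,\mathbb E_\rho(N)_{k+j}.$$
By the Bonferroni inequalities, truncating this series causes an error no larger than the first omitted term. Take $k\le c_0/(3\rho_*)$ and truncate at $j=\lfloor c_0/(3\rho_*)\rfloor$. By Proposition 3.3, the error is $O(e^{-n^c})$. We conclude by inserting the same proposition in the remaining terms and using
$$\sum_{j\ge0}\frac{(-1)^j}{j!}\big(1+(k+j)\rho U\big)=e^{-1}\big(1+(k-1)\rho U\big).\qquad∎$$

### 3.3 Proof of Corollary 2.2

The Poisson limit is immediate from Theorem 2.1. Let $k_1=\lfloor c/\rho_*\rfloor$ and $k=\lceil\alpha n\rceil\le k_1/2$. We have $\mathbb P_\rho(N\ge k_1)\le\mathbb E_\rho(N)_{k_1}/k_1!=o(1/k!)$. Also $M_\alpha/M\sim e^{-1}\sum_{l\ge k}1/l!$. Summing Theorem 2.1 from $k$ to $k_1$ therefore gives
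$$\mathbb P_\rho(N\ge k)=\frac{M_\alpha}M\big(1+k\rho\,U(\hat\pi)+O(k^2\rho\rho_*)+o(1)\big).$$
This proves part 1. Parts 2 and 3 follow from this display and Proposition 3.3 with $r=1$, once we show that $U\to1$ for degree sorting.

Let $x_i=d_A(i)/\sqrt{(n-2)q(1-q)}$, and define $y_i$ likewise from $B$. Then
$$1-U=\frac{1}{2(n-1)}\mathbb E_0\sum_i(x_i-y_{\hat\pi(i)})^2.$$
Since $nq\to\infty$, the pair $(x_1,x_2)$ converges in law to two independent standard normals. Both empirical distributions therefore converge in probability to the standard normal law. After clipping all values to a fixed interval, the two sorted samples are at expected squared distance $o(n)$. The clipping can be removed because $\mathbb Ex_1^2\to1$ makes $x_1^2$ uniformly integrable. ∎

## 4 Linear overlaps

We work under the assumptions of Theorem 2.3. In particular $\rho=o(q)$, so $\rho\bar A_e\bar B_{e'}=o(1)$ uniformly.

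### 4.1 Preliminaries: spread partial matchings

Let $\mu$ be an injection from a set $S\subseteq[n]$ of size $|\mu|=m$ into $[n]$. Define
$$\iota(\mu)=\sum_{e\subseteq S}\log\ell(A_e,B_{\mu(e)}),\qquad w(\mu)=\frac1{n!}\sum_{\pi\supseteq\mu}L_\pi=\frac{e^{\iota(\mu)}W(\mu)}{(n)_m}.$$
Here $W(\mu)$ is the average of $\prod_{e\not\subseteq S}\ell(A_e,B_{\pi(e)})$ over the extensions $\pi$ of $\mu$.

**Definition.** The matching $\mu$ is *spread* if $w(\mu')\le w(\mu)/\log n$ for every extension $\mu'$ of $\mu$ to one more node.

Passing to a spread restriction is borrowed from work on sunflowers [2]. The use of many nearly orthogonal replicas in the next lemma follows an idea from spin glass theory [15].

**Lemma 4.1.** *For every fixed integer $j\ge2$, we have $\big\|\max_\mu W(\mu)\mathbf 1_{\mu\text{ spread}}\big\|_j\le n^{n/j}e^{O(n)}$.*

*Proof.* There are at most $(n+1)^n$ partial matchings. It therefore suffices to show that $\mathbb E_0[W(\mu)^j\mathbf 1_{\mu\text{ spread}}]\le e^{O(n)}$ uniformly in $\mu$.

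Call a tuple $(\pi_1,\dots,\pi_j)$ of extensions of $\mu$ *separated* if there are at most $j^2n/\log n$ nodes outside $S$ at which some two of them agree. Suppose $\mu$ is spread, and draw the $\pi_l$ independently with probabilities proportional to $L_\pi$. Two of them agree at a given node outside $S$ with probability at most $1/\log n$. By Markov's inequality, separated tuples carry at least half of $W(\mu)^j$. It remains to show, for each fixed separated tuple, that
$$\mathbb E_0\prod_{l=1}^j\prod_{e\not\subseteq S}\big(1+\rho\bar A_e\bar B_{\pi_l(e)}\big)\le e^{O(n)}.\tag{6}$$

View each factor as an edge joining the variables $A_e$ and $B_{\pi_l(e)}$. This defines a multigraph of maximum degree at most $j$ on at most $n^2$ vertices. Expanding the product gives a sum over its edge subsets, and each expectation factors over connected components.

A component with a vertex of degree one contributes zero. Any other component, with $v$ vertices and $b\ge v$ edges, contributes at most $\rho^bq^{v-b}\le\rho^v$ in absolute value, because $|\mathbb E\bar A_e^d|\le q^{1-d/2}$ for $d\ge2$.

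There are at most $n^2C^v$ possible components with $v$ vertices. A contributing component with $v=2$ requires $\pi_l(e)=\pi_{l'}(e)$ for some $e\not\subseteq S$ and $l\ne l'$. The two permutations then either agree on both endpoints of $e$ or swap their images. By separation, there are $O(n^2/\log n)$ such components. Hence the left side of (6) is at most
$$\exp\Big(O\big(n^2\rho^2/\log n\big)+\sum_{v\ge3}n^2(C\rho)^v\Big)=e^{O(n)}.\qquad∎$$

### 4.2 Proof of Theorem 2.3

Let $E(x)=x(1-u\sqrt x)^2$. Since $\sqrt x-ux$ is positive and concave on $(0,1]$, the claimed limit equals $\min_{\alpha\le x\le1}E(x)$.

*Upper bound on the probability.* Let $k=\lceil\alpha n\rceil$. A union bound over the restrictions of $\hat\pi$ to $k$ nodes gives
$$\mathbb P_\rho(N\ge k)\le2^n\,\mathbb E_0\max_{|\mu|=k}w(\mu).$$
A maximizer of $(\log n)^{|\mu|}w(\mu)$ over $|\mu|\ge k$ is spread. Since $(n)_m\ge(n/e)^m$, it follows that
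$$\mathbb P_\rho(N\ge k)\le e^{o(n\log n)}\sum_{m=k}^nn^{-m}\,\mathbb E_0\Big[\max_{|\mu|=m}e^{\iota(\mu)}\cdot\max_\mu W(\mu)\mathbf 1_{\mu\text{ spread}}\Big].$$

We bound the first maximum as in Arimoto's converse [4]. Let $x=m/n$ and $\theta=1/(u\sqrt x)$, which stays in a compact subset of $(1,\infty)$. Taylor expansion gives $\log\mathbb E_Q\ell^\theta\sim\theta(\theta-1)\rho^2/2$. Therefore
$$\Big\|\max_{|\mu|=m}e^{\iota(\mu)}\Big\|_\theta\le\Big(2^nn^m(\mathbb E_Q\ell^\theta)^{\binom m2}\Big)^{1/\theta}=n^{n\,(x/\theta+(\theta-1)u^2x^2+o(1))}.$$
Note that $x-x/\theta-(\theta-1)u^2x^2=E(x)$. For any fixed integer $j\ge1/(1-u)$ we have $1/\theta+1/j\le1$. Hölder's inequality and Lemma 4.1 then bound the $m$th summand by $n^{-n(E(x)-1/j-o(1))}$. Letting $n\to\infty$ and then $j\to\infty$ proves the upper bound.

*Lower bound on the probability.* Fix $x\in[\alpha,1]$ and let $m=\lceil xn\rceil$. Let $\hat\mu$ maximize $\iota$ among permutations of $[m]$, and extend it by the identity. Since $\hat\mu$ depends only on the two subgraphs induced on $[m]$, integrating out the other pairs gives
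$$\mathbb P_\rho(N\ge\alpha n)\ge\mathbb P_\rho(\pi^*\supseteq\hat\mu)=\mathbb E_0\,e^{\iota(\hat\mu)}/(n)_m .$$
This involves the best alignment of two independent graphs, which is studied in [9]. Lemma 3.1 supplies the weak estimate that we need.

Consider the model on $m$ nodes whose correlation $\rho'$ is $1-\varepsilon$ times its own threshold, so that $\rho'\sim2(1-\varepsilon)\sqrt{\log(n)/m}$. Keep $\iota$ defined in terms of $\rho$. In this model, the value of $\iota$ at the planted permutation has variance $O(n\log n)$ and mean
$$\binom m2\Big(\rho\rho'-(1+o(1))\frac{\rho^2}2\Big)=(b+o(1))\,n\log n,\qquad b=2(1-\varepsilon)ux^{3/2}-u^2x^2 .$$
So the event $\mathcal E=\{\iota(\hat\mu)\ge(b-\varepsilon)n\log n\}$ has probability $1-o(1)$ there. With $\tilde L$ given by Lemma 3.1 for this model,
$$\tfrac12\le\mathbb E_0[\tilde L\mathbf 1_{\mathcal E}]\le\|\tilde L\|_2\,\mathbb P_0(\mathcal E)^{1/2}.$$
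Thus $\mathbb P_0(\mathcal E)\ge\exp(-n^{o(1)})$, and $\mathbb P_\rho(N\ge\alpha n)\ge n^{-n(x-b+\varepsilon+o(1))}$. As $\varepsilon\to0$, we have $x-b+\varepsilon\to E(x)$. ∎

## Appendix A. Proof of Lemma 3.1

Our events will be compatible with relabelings of $B$, so that
$$\|\tilde L\|_2^2\le\mathbb E_\sigma\mathbb E_0[L_{\rm id}L_\sigma\mathbf 1_{\mathcal G_{\rm id}}]$$
with $\sigma$ uniform in $P_n$. As in [13, 17], the product $L_{\rm id}L_\sigma$ splits into independent factors, one for each cycle of the action of $\sigma$ on pairs. A cycle of length $l$ gives a factor of mean $1+\rho^{2l}$, since only the empty and the full term of its expansion have nonzero mean.

**Dense regime.** For $0<\eta\le1$, compare the second derivatives of $y^{1+\eta}-1-(1+\eta)(y-1)$ and $y\log y-y+1$ on $(0,s/q]$. This gives
$$\mathbb E_P\ell^\eta=\mathbb E_Q\ell^{1+\eta}\le1+\eta(1+\eta)(s/q)^\eta D(P\|Q).$$
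At $\rho=\rho_*$, the inequality $D(P\|Q)\ge q^2(y\log y-y+1)$ with $y=s/q$ forces $s/q=n^{o(1)}$. The case $\eta=1$ above, together with $D(P\|Q)\le\mathbb E_Q\ell^2-1=\rho^2$, then yields
$$2\log(n)/n\le\rho_*^2\le n^{-1+o(1)}.\tag{7}$$

Now let $\rho=(1-\varepsilon)\rho_*$. By convexity, $D(P\|Q)\le2(1-\varepsilon)\log(n)/n$. Put $v_0=\lfloor\rho_*^{-2}\rfloor=n^{1-o(1)}$. Let $\mathcal G_\pi$ be the event that $\prod_{e\subseteq S}\ell(A_e,B_{\pi(e)})\le|S|!$ whenever $|S|\ge v_0$.

For $|S|=v=xn\ge v_0$, take $\eta=4\log(e/x)/(\varepsilon\log n)=o(1)$. Then $x(s/q)^\eta=x(e/x)^{o(1)}\le1+o(1)$ and $\log v!\sim v\log n$. By Markov's inequality, $S$ violates $\mathcal G_{\pi^*}$ with probability at most
$$(v!)^{-\eta}(\mathbb E_P\ell^\eta)^{v^2/2}\le\exp(-\varepsilon\eta v\log(n)/2)=(e/x)^{-2v}.$$
There are at most $(e/x)^v$ such sets, so $\mathbb P_\rho(\mathcal G_{\pi^*}^c)\le\sum_{v\ge v_0}e^{-v}$.

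For the second moment, suppose that $\sigma$ has $v$ fixed points, which happens with probability at most $1/v!$. The pairs of fixed points together contribute at most $v!$ if $v\ge v_0$, by the truncation. If $v<v_0$, they contribute at most $(1+\rho^2)^{v^2/2}\le e^v$. At most $n/2$ other cycles have length one, so all other cycles contribute at most $\exp(n\rho^2+n^2\rho^4)=\exp(n^{o(1)})$. Summing over $v$ concludes this case.

**Sparse regime.** The intersection graph $\{e:A_e=B_{\pi^*(e)}=1\}$ has law $G(n,qs)$, and $nqs\to(1-\varepsilon)\gamma^{-1}(1/a)$. Choose $\lambda\ge1$ larger than this limit, and $b',b$, such that $\gamma(\lambda)<b'<b<1/a$. Put $v_0=\lceil\rho_*^{-3/2}\rceil$. Let $\mathcal G_\pi$ be the event that every set of $v\ge v_0$ nodes spans at most $bv$ edges in the intersection graph of $\pi$.

For a small fixed $\delta$ and $v_0\le v\le\delta n$, some set of size $v$ violates $\mathcal G_{\pi^*}$ with probability at most
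$$\big[(en/v)(e\lambda v/n)^b\big]^v\le e^{-v}.$$
For larger sets, consider $R=\max_S(e(S)-b'|S|)$, where $e(S)$ counts the edges spanned by $S$ and $S=\emptyset$ is allowed. With high probability $R=0$, and $R$ is at most the total number of edges, so $\mathbb ER=o(n)$. Its edge exposure martingale has increments bounded by 1 and total conditional variance $O(n)$. Freedman's inequality gives $\mathbb P(R\ge(b-b')\delta n)\le e^{-cn}$. This proves the probability bound.

For the second moment we follow [5], in the short form used in [10]. Let $K$ be the union of the cycles of $\sigma$ that lie entirely in the intersection graph of the identity. The event that a given cycle of length $l$ does so contributes $q^{2l}(s/q)^{2l}=s^{2l}$ to the mean of its factor. The complement contributes $1+\rho^{2l}-s^{2l}\le1$. So each possible value of $K$ contributes at most $s^{2|K|}$.

The probability that $\sigma$ preserves a given $K$ is the reciprocal of its number of labeled copies. Therefore
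$$\|\tilde L\|_2^2\le\prod_T\big(1-s^{2e(T)}\big)^{-1},$$
where $T$ runs over unlabeled connected graphs with $2\le v\le n$ nodes such that $v<v_0$ or $e(T)\le bv$.

By (3), the sum of $s^{2e(T)}$ over $v<v_0$ is at most $\sum_{2\le v<v_0}4^vs^{2(v-1)}e^{s^2v^2}=o(1)$. For $v\ge v_0$, use $v^{2j}/j!\le e^vn^j$ and $ns^2=n^{a+o(1)}$. The sum over these graphs is at most
$$\sum_{v\ge v_0}bv\,(4e)^v\,n^{1-v(1-ab-o(1))}=o(1).$$
Hence $\|\tilde L\|_2\le1+o(1)$. ∎

## Appendix B. Proof of Lemma 3.2

Let $z=(1-q)/q$ and $\xi=\log(1+\rho_*z)/z$. We first check that
$$\xi\rho_*\ge c\log(n)/n.\tag{8}$$
In the sparse regime this follows from $\xi\sim aq\log n$. In the dense regime, let $\zeta=\bar A_e\bar B_e$, which takes the values $z$, $-1$ and $1/z$. At $\rho=\rho_*$,
$$D(P\|Q)\le\mathbb E_0[\rho_*\zeta\log(1+\rho_*\zeta)]\le\xi\rho_*+Cq\rho_*^2\le C\xi\rho_*,$$
because $\xi\ge\rho_*/(1+\rho_*z)\ge q\rho_*$. This proves (8). Since $\xi\le\rho_*$ and $\xi\le2q\log n$, it follows that
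$$1/q+1/\rho_*\le Cn\rho_*.\tag{9}$$

Put $Z^\sigma_{ij}=\bar A_{ij}\bar B_{\sigma(i)\sigma(j)}$ and $Z^\sigma_{ii}=0$. Define
$$\Gamma=\max_\sigma\max_{x,y\in[-1,1]^n}\frac{|x^{\mathsf T}Z^\sigma y|}{n^2},\qquad\Delta=1+\frac{\text{largest degree in }A\text{ or }B}{nq},$$
and let $\Xi=\max(\Delta,\Gamma/\rho_*)$. For $|t|\le1$, Bennett's bound gives
$$\log\mathbb E_0e^{\xi t\zeta}\le(e^{\xi z}-1-\xi z)/z^2\le\xi\rho_*.$$
The maximum defining $\Gamma$ is attained at sign vectors, so $\mathbb E_0e^{\xi n^2\Gamma/2}\le n!\,4^ne^{\xi\rho_*n^2/2}$. By (8), $\mathbb P_0(\Gamma\ge t\rho_*)\le e^{-ctn}$ for $t\ge C$. The Chernoff bound similarly gives $\mathbb P_0(\Delta\ge t)\le e^{-ctnq}$. As $1/\rho_*\le Cnq$ by (9), we obtain
$$\|\Xi\|_p\le C\qquad\text{for }p\le2/\rho_*.\tag{10}$$

Fix $\sigma$ and $Y$, and let $Z$ be $Z^\sigma$ with the entries outside $Y\times Y$ set to zero. Then $|Z_{ij}|\le1/q$, and $\sum_j|Z_{ij}|\le n\Delta$ by Cauchy–Schwarz. The negative entries of $Z^\sigma$ equal $-1$ and lie on edges of one of the two graphs. Hence $\sum_{i,j}|Z_{ij}|\le n^2(\Gamma+4q\Delta)$.

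For a multigraph $G$, let $\hom(G)$ be the sum of $\prod_{xy\in E(G)}Z_{\varphi(x)\varphi(y)}$ over all maps $\varphi:V(G)\to[n]$. It vanishes if $G$ has a loop. If $G$ is connected, with $v'\ge2$ nodes and $v'-1+j$ edges, then
$$|\hom(G)|\le n^{v'}(4\Xi)^{e(G)}\rho_*\,(1/q+1/\rho_*)^j.\tag{11}$$
For $j=0$, sum over all nodes except the ends of one edge, which gives the bound $n^2\Gamma(n\Delta)^{v'-2}$. For $j\ge1$, bound $j$ edges by $1/q$ and sum absolute values over a spanning tree, which gives $q^{-j}n^2(\Gamma+4q\Delta)(n\Delta)^{v'-2}$. Both bounds imply (11).

Let $\mathcal P$ be a partition of $V(F)$ into $v-i$ blocks. If the quotient $F/\mathcal P$ has $m'\le m$ components, their values of $j$ sum to $i-(m-m')$. By (11) and (9),
$$|\hom(F/\mathcal P)|\le(4\Xi n)^v\rho_*^m(C\rho_*)^i .$$
Möbius inversion expresses $I(F,\sigma,Y)$ as a combination of these quantities. The absolute coefficients of the partitions into $v-i$ blocks sum to the coefficient of $y^i$ in $\prod_{l<v}(1+ly)$. Since $v\rho_*\le1$,
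$$|I(F,\sigma,Y)|\le(4\Xi n)^v\rho_*^m\prod_{l<v}(1+Cl\rho_*)\le(C\Xi n)^v\rho_*^m .$$
The right side depends on neither $\sigma$ nor $Y$, and (10) concludes the proof. ∎
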